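\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vone}{\boldsymbol{1}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large\bf A Sharp Bound on the False Discoveries of Forward Selection for
Binary GLIM with Non-canonical Links and Many Small Effects\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The selection consistency of the extended BIC (EBIC) concerns an exhaustive
search, but the criterion is commonly used with forward selection. We determine
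what this substitution can cost. Consider a binary generalized linear model with
a bounded ultra-high dimensional design satisfying a moment condition, and a
diverging number $p_0$ of detectable but mostly small effects. The link belongs
to a class containing the logit, probit, complementary log-log and cauchit links.
Let $a\in(0,1)$ be a lower bound for the sparse eigenvalues of the standardized
Fisher information. Forward selection then covers the true model within
$\{2/(1-\sqrt{1-a})+o_p(1)\}p_0$ steps, and for every such link and every $a$
this constant is the best possible. When the search is allowed to run longer, the
worst-case limiting false discovery rate of forward selection with EBIC is at
least $(1+\sqrt{1-a})/2$ for every fixed EBIC parameter, and it equals this value
when the parameter diverges slowly. The same step constant is exact for
orthogonal matching pursuit in noiseless sparse recovery.
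\end{quotation}

\section{Introduction}

In genetic association studies and similar applications, a binary outcome may
depend on a few strong factors and on many weak ones, hidden among far more
candidates than there are observations. A method for finding them needs a
criterion that compares models and a search that proposes them. Consistency
theorems are usually about the criterion, whereas the errors made in practice
depend on the search as well.

Chen and Chen (2008, 2012) introduced the extended BIC (EBIC) and established its
selection consistency for linear models and for generalized linear models (GLIM)
with canonical links. Luo and Chen (2011) treated non-canonical links and a
diverging number $p_0$ of relevant features. Their theorem compares the true
model with all models of size at most $kp_0$, where $k>1$ is arbitrary. Recent
results for Bayesian criteria, such as those of Lee et al.\ (2025) and Li and Lu
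(2026), also compare all sparse models. Since this is not computable, Luo and
Chen use forward selection in their numerical work, and judge it by whether the
positive discovery rate (PDR) approaches one and the false discovery rate (FDR)
approaches zero. In their third setting, some irrelevant features are weakly
correlated with every relevant one. The FDR reported there for $\gamma=1$ is
$0.198$, $0.221$ and $0.171$ at $n=100$, $200$ and $500$. This raises the
question of how much of their theorem can be carried over to their procedure.

Forward selection and its variant, orthogonal matching pursuit (OMP), have a
large literature. Wang (2009) and Ing and Lai (2011) proved screening properties
in linear models, and Zheng et al.\ (2020) did so for a sequential procedure in
GLIMs. It is known that a greedy search can take a wrong step in a well
conditioned design (Mo and Shen, 2012). Let $a$ and $\bar a$ be the smallest and
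largest sparse eigenvalues of the standardized design. The bounds of Natarajan
(1995) and Shalev-Shwartz et al.\ (2010) on the number of steps are of order
$p_0/a$ times the logarithm of the required accuracy. Zhang (2011) obtained about
$4a^{-1}\ln(20\bar a/a)p_0$ steps, and Wang and Shim (2016) obtained $2.8p_0$
when $a$ and $\bar a$ are both very close to one. The closest work to ours is
Somani et al.\ (2018), whose upper and lower bounds for support recovery by OMP
match up to logarithmic factors. Axiotis and Sviridenko (2021) reached sparsity
$O(\bar ap_0/a)$, without a logarithm, by a different algorithm. To our
knowledge, the exact worst case has not been determined, even for least squares.

We show that the worst-case number of irrelevant features per relevant feature
that enter before the true model is covered is asymptotically
\begin{equation}\label{rho}
\rho(a)=\frac{1+\sqrt{1-a}}{1-\sqrt{1-a}} .
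\end{equation}
We prove this for noiseless least squares, and for binary GLIMs under conditions
A1--A5 below, which require a bounded design and mostly small effects but not a
concave likelihood. Thus the requirement $k>1$ becomes $k>1+\rho(a)$ under
forward search. Above this threshold the PDR of EBIC tends to one, but the
worst-case FDR exceeds $1/2$, however close $a$ is to one.

Section 2 states the results. Section 3 describes the designs that approach the
bound. The proofs are collected in the Appendix.

\section{False Discoveries of Forward Selection with EBIC}

Let $\vx_1,\dots,\vx_n\in\R^p$ be fixed, and let $y_1,\dots,y_n\in\{0,1\}$ be
independent with $P(y_i=1)=F(\eta_i)$, where $\eta_i=\vx_i^\tau\vbeta_0$ and
$F^{-1}$ is the link. Let $s_0$ be the support of $\vbeta_0$, $p_0=|s_0|$ and
$\beta_{\min}=\min_{j\in s_0}|\beta_{0j}|$. The design and $\vbeta_0$ depend on
$n$, and $F$ does not. Put
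\[
\ell(y,\eta)=y\ln F(\eta)+(1-y)\ln\{1-F(\eta)\},\qquad
\psi=\partial_\eta\ell,\qquad w=-\partial_\eta^2\ell .
\]
The log likelihood and the Fisher information are
\[
l_n(\vbeta)=\sum_i\ell(y_i,\vx_i^\tau\vbeta),\qquad
I_n=\sum_i\omega(\eta_i)\vx_i\vx_i^\tau,\qquad \omega=\frac{F'^2}{F(1-F)} .
\]
We write $\R^s$ for the vectors supported on $s$, $\|\cdot\|$ for the Euclidean
or operator norm, and $l_n(s)=\sup_{\R^s}l_n$. For $\gamma=\gamma_n\ge0$,
\[
\mbox{EBIC}_\gamma(s)=-2l_n(s)+|s|\ln n+2\gamma\ln\binom{p}{|s|}.
\]

Forward selection starts from $\hat s_0=\emptyset$ and obtains $\hat s_{t+1}$ by
adding to $\hat s_t$ a feature $j$ that maximizes $l_n(\hat s_t\cup\{j\})$. Ties
are broken arbitrarily. The covering time is
$T_n=\min\{t:s_0\subset\hat s_t\}$. Given a constant $k>1$, the selected model
$s^*$ minimizes the EBIC among the $\hat s_t$ with $t\le kp_0$. Our results and
proofs are unchanged if the search also stops as soon as the EBIC fails to
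decrease. The two rates are
\[
\mbox{PDR}_n=|s^*\cap s_0|/p_0,\qquad \mbox{FDR}_n=|s^*\setminus s_0|/|s^*| .
\]
Let $\mathcal M=\{s:|s\setminus s_0|\le kp_0\}$ and
$\mathcal U=\bigcup_{s\in\mathcal M}\R^s$. The procedure does not depend on the
scales of the features, so in the following conditions they are scaled to make
every diagonal entry of $I_n$ equal to $n$. The constants $a$ and $C$ do not
depend on $n$.

\begin{description}
\item[A1] $p_0\to\infty$, $\ln n=o(\ln p)$ and $p_0\ln p=o(n\beta_{\min}^2)$.
\item[A2] $|x_{ij}|\le C$, $|\eta_i|\le C$, and
$n^{-1}\sum_i(\vx_i^\tau\vu)^4\le C\|\vu\|^4$ for $\vu\in\mathcal U$.
\item[A3] $\vu^\tau I_n\vu\ge an\|\vu\|^2$ for $\vu\in\mathcal U$, where $0<a<1$.
\item[A4] $F$ is a three times continuously differentiable distribution function
with $F'>0$, and $-C\le w(y,\eta+t)\le C\{1-\ell(y,\eta)\}$ for all $y$, $\eta$
and $|t|\le1$.
\item[A5] $\|\vbeta_0\|_1^2=o(p_0)$.
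\end{description}

The last part of A1 follows from conditions C1 and C2 of Luo and Chen (2011), and
A3 is the lower bound in their C4. Conditions A2 and A4 take the place of their
C3, C5 and C6; none of their results is used in our proofs. Condition A4 covers
the four links in their data analysis. Indeed, $w$ is bounded for the logit,
probit and cauchit links, while for the complementary log-log link $w(1,\cdot)$
is bounded and $w(0,\eta)=e^\eta=-\ell(0,\eta)$. Conditions A2 and A3 imply
$\|\vbeta_0\|=O(1)$, and hence $\|\vbeta_0\|_1^2=O(p_0)$. Condition A5 is an
additional restriction. It holds if there are $o(p_0)$ major effects and the sum
of squares of the other effects tends to zero.

The first theorem gives the guarantee that forward selection retains.

\begin{theorem}\label{upper}
Assume A1--A5, $k>1+\rho(a)$ and $\gamma_n=O(p_0)$. For every $\epsilon>0$, the
following hold with probability tending to one.
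\begin{itemize}
\item[(1)] $T_n\le\{1+\rho(a)+\epsilon\}p_0$ and $\mbox{\rm PDR}_n=1$.
\item[(2)] If $\gamma_n\ge\gamma_0$ for a constant $\gamma_0>1$, then
$|s^*\setminus s_0|\le\{\gamma_0\rho(a)/(\gamma_0-1)+\epsilon\}p_0$.
\item[(3)] If $\gamma_n\to\infty$, then
$\mbox{\rm FDR}_n\le(1+\sqrt{1-a})/2+\epsilon$.
\end{itemize}
\end{theorem}

The second shows that parts (1) and (3) cannot be improved for any of these links.

\begin{theorem}\label{lower}
Let $F$ satisfy A4, and let $0<a<1$ and $0<\rho_1<\rho(a)$. Let $p_0\to\infty$,
$p_0=O(n^b)$, $\ln n=o(\ln p)$ and $\ln p=O(n^\kappa)$, where $b<1/8$ and
$b+\kappa<1/3$. There are designs and vectors $\vbeta_0$, with nonzero entries of
exact order $n^{-1/4}$, that satisfy A1--A5 for every fixed $k$ and all large
$n$, and for which the following holds with some $c>0$. With probability tending
to one, every $\hat s_t$ with $t\le(1+\rho_1)p_0$ misses at least $cp_0$ relevant
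features. Consequently, with probability tending to one,
\begin{itemize}
\item[(1)] $\mbox{\rm PDR}_n\le1-c$ if $k\le1+\rho_1$, whatever $\gamma_n$ is;
\item[(2)] $\mbox{\rm FDR}_n\ge\rho_1/(1+\rho_1)$ if $k>1+\rho(a)$ and
$\gamma_n=O(p_0)$.
\end{itemize}
\end{theorem}

As $\rho_1\uparrow\rho(a)$, the bound in part (2) tends to $(1+\sqrt{1-a})/2$.
The permitted growth rates include the pattern $b=0.1$, $\kappa=0.2$ used in the
simulations of Luo and Chen (2011).

Theorem \ref{upper} rests on a deterministic inequality. A function $q$ is called
$a$-strongly concave on a convex set if $q+a\|\cdot\|^2/2$ is concave there.

\begin{lemma}\label{greedy}
Let $\mathcal D$ be a finite set. Let $q$ be differentiable on $\R^{\mathcal D}$
and $a$-strongly concave on a convex set $\mathcal C$. Let
$S_0\subset\dots\subset S_T\subset\mathcal D$, where each set adds one index to
the previous one, and let $\vb_t\in\mathcal C$ be supported on $S_t$. Suppose
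that, for $t<T$, the gradient $\nabla q(\vb_t)$ vanishes on $S_t$ and
\begin{equation}\label{gain}
q(\vb_{t+1})-q(\vb_t)\ge\tfrac12\|\nabla q(\vb_t)\|_\infty^2>0 .
\end{equation}
Let $\vb^*\in\mathcal C$ have $p_0$ nonzero entries and satisfy
$q(\vb^*)\ge q(\vb_T)$. If $N$ of the $T$ added indices lie outside the support
of $\vb^*$, then
\[
a(1+r)^2\,T\le4(p_0+r^2N)\qquad\mbox{for all } 0<r\le1 .
\]
\end{lemma}

The lemma also settles the noiseless linear problem. Recall that OMP adds the
column having the largest absolute inner product with the current residual, and
then refits by least squares.

\begin{theorem}\label{omp}
Let $0<a<1$ and let $X$ have columns of unit length. Suppose that the Gram matrix
of any set of at most $\{1+\rho(a)\}p_0+1$ columns has smallest eigenvalue at
least $a$. If $\vbeta_0$ has $p_0$ nonzero entries, then forward regression and
OMP both recover $\vbeta_0$ from $X\vbeta_0$ in at most
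\[
\{1+\rho(a)\}p_0=\frac{2p_0}{1-\sqrt{1-a}}
\]
steps. For each $a$ and either algorithm, no smaller multiple of $p_0$ is a valid
bound for all large $p_0$.
\end{theorem}

For example, the worst case is $4p_0$ steps at $a=3/4$ and about $6.83p_0$ steps
at $a=1/2$. The count $2.8p_0$ is sufficient as soon as $a\ge45/49$, with no
separate assumption on $\bar a$.

Two limits of these results should be noted. First, for fixed $\gamma>1$ they
place the worst-case value of $|s^*\setminus s_0|/p_0$ between $\rho(a)$ and
$\gamma\rho(a)/(\gamma-1)$. We do not determine it exactly, and we give no upper
bound for $\gamma\le1$. The gap concerns only features admitted after step $T_n$.
Second, the bounds are sharp as functions of $a$. In our examples $\bar a$ is
bounded in $n$, but its bound depends on $\rho_1$, so a better result may hold
when $\bar a$ is prescribed as well.

\section{The Least Favourable Designs}

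We construct a covariance matrix under which relevant and irrelevant features
enter the path in a prescribed periodic order. The idea is to keep the remaining
features almost tied at every step, and to break the tie in favour of the next
one. The coefficients decay slowly along the path, and a two-channel linear
filter controls the smallest eigenvalue.

\begin{description}
\item[Constants.] Given $a$ and $\rho_1$, choose $a'\in(a,1)$ and integers
$P>P_0\ge1$ such that $\rho_0=(P-P_0)/P_0$ satisfies $\rho_1<\rho_0<\rho(a')$.
Put $\mu=1/a'$, so that $\rho(a')=(\sqrt\mu+\sqrt{\mu-1})^2$. Choose
$\epsilon\in(0,1/2)$ and $R>0$ with
\begin{equation}\label{eps}
\frac{a'(1-\epsilon)^2}{(1+\epsilon)^2(1+\epsilon^2)}>a,\qquad
\frac{R}{R+1}\bigl(\sqrt\mu+\sqrt{\mu-1}\bigr)=\sqrt{\rho_0}.
\end{equation}

\item[Filter.] Let $\varphi$ be the smooth, exponentially decaying function on
$[0,\infty)$ with Laplace transform
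\[
\hat\varphi(\zeta)=\frac{R}{\zeta+R}\cdot
\frac{\sqrt\mu+\sqrt{\mu-1}\,\zeta}{\zeta+1}.
\]
Since $\hat\varphi(1)=\sqrt{\rho_0}/2$, the function
\[
\chi(v)=\frac{\sqrt{\rho_0}\,(1+e^{-2v})}{2\int_0^v\varphi(x)e^{-x}dx}
\]
tends to one as $v\to\infty$. Choose an integer $H_0\ge2$ such that
$|\chi-1|\le\epsilon$ on $[H_0,\infty)$. Then choose an integer $H>H_0$ so large
that
\[
H-H_0>(1+\rho_1)H_1,\qquad\mbox{where } H_1=\frac{H-H_0}{1+\rho_0}+H_0 .
\]

\item[Pattern.] Let $m$ be the largest multiple of $P$ with $H_1m\le p_0$, and
put $m_1=(H-H_0)m$ and $m_2=Hm$. Divide $1,\dots,m_2$ into periods of length $P$.
In each period up to $m_1$, set $z_t=\sqrt{\rho_0}$ at the first $P_0$ places and
$z_t=-1/\sqrt{\rho_0}$ at the others. Then $z_t$ has mean zero and mean square
one over each of these periods. Set $z_t=0$ for $t>m_1$.

\item[Matrix.] Let $\Gamma$ be the lower triangular matrix of order $m_2$ with
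unit diagonal and, for $j>t$ and $x=(j-t)/m$,
\[
\Gamma_{jt}=\frac1m\bigl\{-e^{-x}+\varphi(x)\chi(H-t/m)z_t-Re^{-Rx}z_jz_t\bigr\}.
\]
The middle term is zero when $t>m_1$. Let $J$ have ones just below the diagonal
and zeros elsewhere. Let $L$ be the block diagonal matrix of order $p\ge m_2+p_0$
with blocks $\Gamma^{-1}(I-\epsilon J)$ and $I$, and put $\Sigma=LL^\tau$.

\item[Coefficients.] For $t\le m_2$, put
\[
\beta^\circ_t=\tfrac12e^{-t/m}\{1+e^{-2(H-t/m)}\}(1+\sqrt{\rho_0}\,z_t).
\]
Exactly $H_1m$ of these are nonzero. Give the next $p_0-H_1m=O(1)$ features the
coefficient $e^{-H}$, and all others the coefficient zero.
\end{description}

Thus $\vbeta^\circ$ has $p_0$ nonzero entries, bounded above and away from zero.
At least $H_0m$ of them have index above $m_1$, and $m_1>(1+\rho_1)p_0$ for large
$p_0$.

\begin{lemma}\label{design}
There are $c,C>0$ such that the following hold for all large $p_0$.
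\begin{itemize}
\item[(1)] The absolute row and column sums of $L$ are at most $C$, and
$\Sigma_{jj}\ge1$. The correlation matrix of $\Sigma$ has smallest eigenvalue at
least $a+c$.
\item[(2)] For the objective
$Q(\vbeta)=-\frac12(\vbeta-\vbeta^\circ)^\tau\Sigma(\vbeta-\vbeta^\circ)$,
forward selection begins with $1,2,\dots,m_1$. At each of these steps the gain of
the chosen feature exceeds that of every other feature by at least $c$. OMP with
standardized features makes the same choices.
\end{itemize}
\end{lemma}

\section{Appendix: Technical Proofs}

\begin{proof}[Proof of Lemma \ref{greedy}]
We use a potential that combines the gap in $q$ with ridge terms depending on the
current model. Such terms appear in the algorithm of Axiotis and Sviridenko
(2021); here they enter only the analysis.

We may assume $T\ge1$. Put $d_t=\|\nabla q(\vb_t)\|_\infty$ and
$\vartheta=r^{-2}-1$. Let $D_t$ consist of the indices in $S_t\setminus S_0$
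outside the support of $\vb^*$. For $\vz\in\mathcal C$ and $\lambda>0$, define
\begin{gather*}
A_t(\vz)=\|\vz_{S_t^c}\|_1,\qquad
G_t(\vz)=2\{q(\vz)-q(\vb_t)\}+a\|\vz_{S_t^c}\|^2,\\
\Psi_t(\vz,\lambda)=\lambda^2\{G_t(\vz)-a\vartheta\|\vz_{D_t}\|^2\}
-2\lambda A_t(\vz).
\end{gather*}
Let $t<T$, $\ve=(\vz-\vb_t)_{S_t}$ and $\vz'=(1-\alpha)\vz+\alpha\vb_t$ with
$0\le\alpha\le1$. Since $\|\vz-\vb_t\|^2=\|\ve\|^2+\|\vz_{S_t^c}\|^2$ and the
gradient vanishes on $S_t$, strong concavity gives
\begin{align}
G_t(\vz)+a\|\ve\|^2&\le2d_tA_t(\vz),\label{sc1}\\
G_t(\vz')&\ge(1-\alpha)G_t(\vz)+a\alpha(1-\alpha)\|\ve\|^2.\label{sc2}
\end{align}
Let $j_t$ be the index in $S_{t+1}\setminus S_t$. Put $\pi_t=1$ if $j_t$ is in
the support of $\vb^*$, and $\pi_t=r^2$ otherwise. Let $M$ be the number of
support indices outside $S_T$. We prove by backward induction on $t$ that, for
every $\lambda>0$, some $\vz\in\mathcal C$ satisfies
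\begin{equation}\label{claim}
\Psi_t(\vz,\lambda)\ge
\sum_{i=t}^{T-1}\Bigl\{\frac{(1+r)^2}{4}-\frac{\pi_i}{a}\Bigr\}-\frac Ma .
\end{equation}
For $t=T$, take $\vz=\vb^*$ and use $ax^2-2|x|\ge-1/a$ in each of the $M$
coordinates. The induction step has two parts.

(I) {\it Removing an index.} For any $\vz$ and $\lambda'>0$, put
$x=\lambda'z_{j_t}$. By (\ref{gain}),
\begin{equation}\label{remove}
\begin{split}
\Psi_t(\vz,\lambda')-\Psi_{t+1}(\vz,\lambda')
&=2\lambda'^2\{q(\vb_{t+1})-q(\vb_t)\}+ax^2/\pi_t-2|x|\\
&\ge(\lambda'd_t)^2-\pi_t/a .
\end{split}
\end{equation}
Hence (\ref{claim}) holds at time $t$ for every $\lambda'$ with
$\lambda'd_t\ge(1+r)/2$.

(II) {\it Changing the scale.} Suppose $v=\lambda d_t<(1+r)/2$, and let
$\sigma>1$. We have $A_t(\vz')=(1-\alpha)A_t(\vz)$ and
$\vz'_{D_t}=\vz_{D_t}-\alpha\ve_{D_t}$. Minimizing over $\vz_{D_t}$ for fixed
$\ve$ shows that
\[
\sigma^2\|\vz_{D_t}\|^2-\|\vz'_{D_t}\|^2\ge
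-\frac{\alpha^2\sigma^2}{\sigma^2-1}\|\ve\|^2 .
\]
Put $B=\sigma^2-1+\alpha$. Using (\ref{sc2}) and then (\ref{sc1}), we obtain
\[
\begin{split}
&\lambda^{-2}\{\Psi_t(\vz',\lambda)-\Psi_t(\vz,\sigma\lambda)\}\\
&\quad\ge-BG_t(\vz)+\frac{2(\sigma-1+\alpha)}{\lambda}A_t(\vz)
+a\|\ve\|^2\Bigl\{\alpha(1-\alpha)
-\frac{\vartheta\alpha^2\sigma^2}{\sigma^2-1}\Bigr\}\\
&\quad\ge\frac{2A_t(\vz)}{\lambda}(\sigma-1+\alpha-vB)
+\frac{a\|\ve\|^2}{\sigma^2-1}\Bigl(B^2-\frac{\alpha^2\sigma^2}{r^2}\Bigr).
\end{split}
\]
If $v\ge r$, choose
\[
\sigma=\frac{1+r}{v}-1\in(1,1/r],\qquad
\alpha=\frac{r(\sigma^2-1)}{\sigma-r}\in(0,1].
\]
Then $B=\alpha\sigma/r$ and $\sigma-1+\alpha=(1+r)B/(\sigma+1)=vB$, so both terms
vanish. Also $\sigma v=1+r-v>(1+r)/2$. If $v<r$, choose $\sigma=1/v$ and
$\alpha=1$. Then $B=\sigma^2$, the first term vanishes, the second is
nonnegative, and $\sigma v=1$. In either case part (I) supplies $\vz$ for
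$\lambda'=\sigma\lambda$, and the corresponding $\vz'$ satisfies (\ref{claim})
for $\lambda$.

Finally take $t=0$ and $\lambda=1/d_0$. By (\ref{sc1}),
$\Psi_0(\vz,\lambda)\le0$ for all $\vz\in\mathcal C$. Since
$M+\sum_i\pi_i\le p_0+r^2N$, the lemma follows from (\ref{claim}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{design}]
All constants of Section 3 are fixed, and $m\to\infty$.

(I) {\it The norm of $\Gamma$.} Form $\tilde\Gamma$ from $\Gamma$ by deleting the
off-diagonal entries whose two indices lie in the same period, and by replacing
$j/m$ and $t/m$ in the other entries by the left end points of their periods.
This changes $O(m)$ entries by $O(1/m)$ and the rest by $O(1/m^2)$. Hence
$\|\Gamma-\tilde\Gamma\|=O(m^{-1/2})$.

Let $E$ be the space of vectors $f_1+f_2z_t$, where $f_1$ and $f_2$ are constant
on each period. The row and column spaces of $\tilde\Gamma-I$ lie in $E$. So
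$\tilde\Gamma$ preserves $E$ and is the identity on $E^\perp$. Regard $(f_1,f_2)$
as a pair of step functions in $L^2[0,H]\oplus L^2[0,H-H_0]$. This identification
is an isometry up to the factor $\sqrt m$. Under it, $\tilde\Gamma-I$ acts by an
integral kernel that converges boundedly and almost everywhere to the kernel of
$\mathcal G-I$, where
\[
\mathcal G(f_1,f_2)=\bigl(f_1-e^{-x}*f_1+\varphi*\{\chi(H-\cdot)f_2\},\;
f_2-Re^{-Rx}*f_2\bigr)
\]
and $*$ is convolution on the half line. The kernels therefore converge in
Hilbert--Schmidt norm, and $\|\Gamma\|\le\max(1,\|\mathcal G\|)+o(1)$.

If $\chi$ is replaced by one, $\mathcal G$ is a compression of the Fourier
multiplier with symbol
\[
\begin{pmatrix}\zeta/(\zeta+1)&\hat\varphi(\zeta)\\0&\zeta/(\zeta+R)\end{pmatrix},
\qquad\zeta\in i\R .
\]
On the imaginary axis,
$|\zeta|^2+|\sqrt\mu+\sqrt{\mu-1}\,\zeta|^2=\mu|\zeta+1|^2$ and
$R^2+|\zeta|^2=|\zeta+R|^2$. By the Cauchy--Schwarz inequality, the symbol maps
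$(u_1,u_2)$ to a vector of squared length at most
\[
\mu\Bigl(|u_1|^2+\frac{R^2|u_2|^2}{|\zeta+R|^2}\Bigr)
+\frac{|\zeta|^2|u_2|^2}{|\zeta+R|^2}\le\mu(|u_1|^2+|u_2|^2).
\]
Restoring $\chi$ adds at most
$\epsilon\sup_{i\R}|\hat\varphi|\le\epsilon\sqrt\mu$ to the norm. Thus
$\|\Gamma\|\le(1+\epsilon)\sqrt\mu+o(1)$.

The off-diagonal entries of $\Gamma$ are at most $C/m$ in absolute value. By
forward substitution, those of $\Gamma^{-1}$ are at most
$(C/m)(1+C/m)^{m_2}=O(1/m)$. Hence $\Gamma^{-1}$ and $L$ have bounded absolute
row and column sums, $L_{jj}=1$, and
$1\le\Sigma_{jj}\le1+\epsilon^2+O(1/m)$. Moreover,
\[
\lambda_{\min}(\Sigma)=\|L^{-1}\|^{-2}\ge
a'(1-\epsilon)^2/(1+\epsilon)^2-o(1).
\]
Together with (\ref{eps}), this proves part (1).

(II) {\it The path.} We first work in the leading block. Remainders are
entrywise and uniform. Let $d_t=e^{-t/m}$, let $\ve_t$ be the $t$th unit vector,
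and let the subscript $\ge t$ set the entries before $t$ to zero. The partial
sums of $z_t$ are bounded. By summation by parts, $m^{-1}\sum_tz_tf(t/m)=O(1/m)$
over any interval of indices, uniformly over functions $f$ with bounded values
and Lipschitz constants. The remaining sums are Riemann sums, and we get
\[
\sum_{i=t}^j\Gamma_{ji}=1-\int_0^{(j-t)/m}e^{-x}dx+O(1/m)=d_j/d_t+O(1/m)
\]
and, with $h=H-t/m$,
\[
\begin{split}
(\Gamma^\tau\vd)_t&=d_t\Bigl\{1-\int_0^he^{-2x}dx
+\chi(h)z_t\int_0^h\varphi(x)e^{-x}dx\Bigr\}+O(1/m)\\
&=\beta_t^\circ+O(1/m).
\end{split}
\]
The bounds on $\Gamma^{-1}$ now give
\begin{equation}\label{ties}
\Gamma^{-1}\vd_{\ge t}=d_t\vone_{\ge t}+O(1/m),\qquad
(\Gamma^{-1})^\tau\vbeta^\circ=\vd+O(1/m).
\end{equation}
In particular,
$\vv=L^\tau\vbeta^\circ=(1-\epsilon)\vd+\epsilon d_{m_2}\ve_{m_2}+O(1/m)$.

We have $Q(\vbeta)=-\|\vv-L^\tau\vbeta\|^2/2$, and $L^\tau$ is upper triangular.
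After features $1,\dots,t-1$ are fitted, the residual is therefore $\vv_{\ge t}$
and the gradient is $\vg=L\vv_{\ge t}$. Adding a feature $j\ge t$ gains
$g_j^2/(2\sum_{i=t}^jL_{ji}^2)$. This is at most $g_j^2/2$, with equality for
$j=t$. For $t\le m_1$,
\[
(I-\epsilon J)\vv_{\ge t}=(1-\epsilon)^2\vd_{\ge t}
+\epsilon(1-\epsilon)d_t\ve_t+\epsilon d_{m_2}\ve_{m_2}+O(1/m),
\]
so (\ref{ties}) gives
\[
\vg=(1-\epsilon)^2d_t\vone_{\ge t}+\epsilon(1-\epsilon)d_t\ve_t
+\epsilon d_{m_2}\ve_{m_2}+O(1/m).
\]
Outside the leading block, $|g_j|\le e^{-H}$. Since
$d_{m_2}=e^{-H}\le d_t/4$ and $\epsilon<1/2$,
\[
g_t=(1-\epsilon)d_t+O(1/m),\qquad
\max_{j>t}|g_j|\le(1-\epsilon/2)g_t+O(1/m).
\]
As $d_t\ge e^{-H}$, this proves the assertion for forward selection. OMP compares
the values $|g_j|/\Sigma_{jj}^{1/2}$. It also chooses $t$, because
$(1-\epsilon/2)(1+\epsilon^2)^{1/2}<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{omp}]
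The function $4x/(1+x)^2$ decreases on $[1,\infty)$ and equals $a$ at
$x=\rho(a)$. Hence
\begin{equation}\label{root}
4x/(1+x)^2<a\qquad\mbox{for } x>\rho(a).
\end{equation}
Suppose that $N=\lfloor\rho(a)p_0\rfloor+1$ irrelevant features enter before
$s_0$ is covered. Let $\mathcal D$ consist of these features and $s_0$. After the
$N$th irrelevant feature, continue the algorithm within $\mathcal D$. This gives
a path of $T=N+p_0$ steps, each greedy within $\mathcal D$, and a relevant
feature is missing until the last step.

The function $q(\vbeta)=-\|X(\vbeta-\vbeta_0)\|^2/2$ is $a$-strongly concave on
$\R^{\mathcal D}$, so its gradient there vanishes only at $\vbeta_0$. Both
algorithms gain at least as much as the best change of a single coordinate, which
gives (\ref{gain}). Lemma \ref{greedy} with $\vb^*=\vbeta_0$ and $r=p_0/N$ yields
$a(N+p_0)^2\le4Np_0$. This contradicts (\ref{root}). So $s_0$ is covered within
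the stated number of steps, and the least squares fit is then $\vbeta_0$.

For sharpness, let $X$ be $L^\tau$ with standardized columns, rescale
$\vbeta^\circ$ accordingly, and apply Lemma \ref{design} with $\rho_1$ close to
$\rho(a)$.
\end{proof}

From now on $q=l_n/n$ and $q(s)=l_n(s)/n$. The next lemma supplies the hypotheses
of Lemma \ref{greedy}. Its treatment of a non-concave likelihood through the
derivative along rays from $\vbeta_0$ follows an idea used by Mei et al.\ (2018).

\begin{lemma}\label{like}
Assume A1--A4 and let $0<\xi<1/4$. There are $\delta,c,C>0$ such that, with
probability tending to one, the following hold for all $s\in\mathcal M$. The
maximum of $q$ over $\R^s$ is attained, every maximizer $\hat\vbeta$ has
$\|\hat\vbeta\|\le C$, and:
\begin{itemize}
\item[(1)] On $\{\vbeta_0+\vu:\vu\in\R^{s\cup s_0},\|\vu\|\le\delta\}$, the
function $q$ is $(1-\xi)a$-strongly concave and
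\begin{equation}\label{quad}
q(\vbeta_0)-q(\vbeta_0+\vu)\ge\tfrac38a\|\vu\|^2-C(p_0\ln p/n)^{1/2}\|\vu\| .
\end{equation}
\item[(2)] If $q(\vbeta_0)-q(s)>c$, then some $j\in s_0$ has
$q(s\cup\{j\})-q(s)\ge C^{-1}(1+\|\vbeta_0\|_1^2)^{-1}$.
\item[(3)] If $q(\vbeta_0)-q(s)\le c$, then $\|\hat\vbeta-\vbeta_0\|\le\delta$,
and $q(s\cup\{j\})-q(s)\ge\{\partial_jq(\hat\vbeta)\}^2/(2+2\xi)$ whenever
$s\cup\{j\}\in\mathcal M$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $u_i=\vx_i^\tau\vu$ and $v_i=\vx_i^\tau\vv$, and let $\langle\cdot\rangle$
denote the average over $i$. Assertions involving the responses hold with
probability tending to one. Since $\|\vbeta_0\|=O(1)$, A1 gives $p_0\ln p=o(n)$.
Hoeffding's inequality gives
\begin{equation}\label{hoeff}
\|\nabla q(\vbeta_0)\|_\infty+
\max_{j,j'}\bigl|\langle w(y_i,\eta_i)x_{ij}x_{ij'}\rangle-(I_n)_{jj'}/n\bigr|
\le C(\ln p/n)^{1/2}.
\end{equation}
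We use two further facts. First, by A2, A3 and the Paley--Zygmund and Markov
inequalities, there is $c_1>0$ such that
\begin{equation}\label{pz}
\#\{i:2c_1\le|u_i|\le1/c_1\}\ge c_1n\qquad
\mbox{for all unit } \vu\in\mathcal U .
\end{equation}
Second, let $\phi(y,\eta,u)$ be bounded and uniformly continuous for
$|\eta|\le C$. Then, for each fixed $R$,
\begin{equation}\label{ulln}
\sup_{\vu\in\mathcal U,\|\vu\|\le R}
\bigl|\langle\phi(y_i,\eta_i,u_i)-E\phi(y_i,\eta_i,u_i)\rangle\bigr|=o_p(1).
\end{equation}
Indeed, $|\phi(y,\eta,u)-\phi(y,\eta,u')|\le\epsilon+C_\epsilon|u-u'|$ for every
$\epsilon>0$. By A2 it suffices to take the supremum over a net of fixed mesh in
each $\R^s$. These nets have $\exp\{O(p_0\ln p)\}=e^{o(n)}$ points in all, and
Hoeffding's inequality applies.

(I) {\it Existence.} The probabilities $F(\eta_i)$ are bounded away from zero and
one. Apply (\ref{ulln}) to a continuous function lying between the indicators of
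$(2y-1)u\le-2c_1$ and $(2y-1)u\le-c_1$. By (\ref{pz}), there is $c_2>0$ such that
every unit $\vu\in\mathcal U$ has $(2y_i-1)u_i\le-c_1$ for at least $c_2n$
indices. Since $\ell\le0$,
\[
q(t\vu)\le c_2\ln\max\{F(-c_1t),1-F(c_1t)\}\to-\infty\quad(t\to\infty).
\]
Also $q(0)\ge-C$. Thus the maximizers exist and lie within a fixed distance
$R\ge1$ of $\vbeta_0$.

(II) {\it Local concavity.} By continuity and $w\ge-C$, for every $\epsilon>0$ we
have $w(y,\eta_i+u)\ge w(y,\eta_i)-\epsilon-C_\epsilon u^2$. Let
$\vv\in\R^{s\cup s_0}$ be a unit vector and put $\bar v_i^2=\min(v_i^2,K^2)$. By
A2, $\langle v_i^2-\bar v_i^2\rangle\le C/K^2$. For $\|\vu\|\le\delta$ it follows
that
\[
\langle w(y_i,\eta_i+u_i)v_i^2\rangle\ge
\langle w(y_i,\eta_i)\bar v_i^2\rangle
-K^2(\epsilon+C_\epsilon\delta^2)-C/K^2 .
\]
By (\ref{ulln}) and A3, the first term on the right is at least
$a-C/K^2-o_p(1)$. Choosing $K$, $\epsilon$ and $\delta\le1$ in this order gives
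the strong concavity. Inequality (\ref{quad}) follows from it and (\ref{hoeff}).

(III) {\it Decrease along rays.} For $\vu\in\mathcal U$ with
$\delta\le\|\vu\|\le R$, consider
\[
-\nabla q(\vbeta_0+\vu)^\tau\vu=\langle-\psi(y_i,\eta_i+u_i)u_i\rangle .
\]
Since $w\ge-C$, each summand is at least $-C(|u_i|+u_i^2)$. Multiply it by a
continuous cutoff in $u_i$, with values in $[0,1]$, which is one on $[-K,K]$ and
zero outside $[-2K,2K]$. By A2, this raises the average by at most $C/K^2$ for
$K\ge1$. The mean of the $i$th summand before the cutoff is
\[
\{F(\eta_i+u_i)-F(\eta_i)\}\,u_i\,\frac{F'}{F(1-F)}(\eta_i+u_i)\ge0 .
\]
It is bounded away from zero when $2c_1\delta\le|u_i|\le R/c_1$. For large $K$,
(\ref{pz}) and (\ref{ulln}) therefore give a constant $c_3>0$ with
\begin{equation}\label{ray}
-\nabla q(\vbeta_0+\vu)^\tau\vu\ge c_3\qquad(\delta\le\|\vu\|\le R).
\end{equation}
Together with (\ref{quad}), this yields
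\begin{equation}\label{gap}
q(\vbeta_0)-q(\vbeta_0+\vu)\ge\tfrac38a\min(\|\vu\|,\delta)^2-o(1)
\qquad(\vu\in\mathcal U,\ \|\vu\|\le R).
\end{equation}

(IV) {\it One step.} Let $\vu=\hat\vbeta-\vbeta_0$ and
$c\le\min(c_3,a\delta^2/4)$. If $-\partial_j^2q\le M$ at all points obtained from
$\hat\vbeta$ by changing coordinate $j$ by at most $\delta$, then
\begin{equation}\label{step}
q(s\cup\{j\})-q(s)\ge
\min\bigl[\{\partial_jq(\hat\vbeta)\}^2/(2M),\,M\delta^2/2\bigr].
\end{equation}
We may assume $\delta\max|x_{ij}|\le1$. By A4 and $q(\hat\vbeta)\ge q(0)\ge-C$,
we can always take $M$ to be a constant.

If $q(\vbeta_0)-q(s)>c$, then
$\nabla q(\hat\vbeta)^\tau(\vbeta_0-\hat\vbeta)\ge c$. This follows from
concavity when $\|\vu\|\le\delta$, and from (\ref{ray}) otherwise. As
$\nabla q(\hat\vbeta)^\tau\hat\vbeta=0$, some $j\in s_0$ has
$|\partial_jq(\hat\vbeta)|\ge c/\|\vbeta_0\|_1$. Now (\ref{step}) proves part (2).

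If $q(\vbeta_0)-q(s)\le c$, then (\ref{gap}) gives $\|\vu\|\le\delta$ and
$\|\vu\|^2\le3c/a$. With $C$ from A4, put
\[
D_i=\ell(y_i,\eta_i)-\ell(y_i,\eta_i+u_i)+\psi(y_i,\eta_i)u_i+Cu_i^2/2\ge0 .
\]
There are $\delta_1\in(0,1]$ and $C_\xi$, not depending on $\delta$ or $c$, such
that
\[
w(y_i,\eta_i+u_i+t)\,x_{ij}^2\le w(y_i,\eta_i)\,x_{ij}^2+\xi/2+C_\xi(u_i^2+D_i)
\qquad(|t|\le\delta_1).
\]
For $|u_i|\le\delta_1$ this is continuity. For $|u_i|>\delta_1$ it follows from
the upper bound in A4. We take $\delta\max|x_{ij}|\le\delta_1$ from the start. By
(\ref{hoeff}) and A2, $\langle u_i^2+D_i\rangle\le Cc+o(1)$. Hence, for small
$c$, (\ref{hoeff}) shows that $M=1+\xi$ is admissible. By (\ref{gap}), the left
side of (\ref{step}) is at most $c+o(1)<\delta^2/2$. The minimum in (\ref{step})
is therefore its first term, which proves part (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
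We may assume that $\rho'=\rho(a)+\epsilon<k-1$. By (\ref{root}), we can choose
$\xi$ so small that
\begin{equation}\label{axi}
a_\xi=a(1-\xi)/(1+\xi)>4\rho'/(1+\rho')^2 .
\end{equation}
We work on the event of Lemma \ref{like}. Call a model distant in case (2) of
that lemma and close in case (3). If a close model misses a relevant feature,
then $\|\hat\vbeta-\vbeta_0\|\ge\beta_{\min}$, so (\ref{quad}) and A1 give
\begin{equation}\label{miss}
q(\vbeta_0)-q(\hat\vbeta)\ge\tfrac14a\|\hat\vbeta-\vbeta_0\|^2>0 .
\end{equation}

(I) {\it The covering time.} Suppose that $N=\lceil\rho'p_0\rceil$ irrelevant
features enter before $s_0$ is covered. As in the proof of Theorem \ref{omp}, let
$\mathcal D$ consist of these features and $s_0$, and complete the path within
$\mathcal D$. The completed path has $N+p_0$ steps, and the last step adds a
relevant feature.

The total increase of $q$ is at most $-q(0)\le C$. By Lemma \ref{like}(2) and A5,
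the path reaches a close model after $t_0=O(1+\|\vbeta_0\|_1^2)=o(p_0)$ steps.
All later models are close as well. Apply Lemma \ref{greedy} to $q/(1+\xi)$ on
the ball of radius $\delta$ about $\vbeta_0$ in $\R^{\mathcal D}$, with
$\vb^*=\vbeta_0$ and the models numbered $t_0,\dots,N+p_0-1$. Its hypotheses hold
with the constant $a_\xi$, by Lemma \ref{like}(1), (3) and (\ref{miss}). In
particular, the gradients are nonzero by (\ref{miss}) and concavity. With
$r=1/\rho'$, we get
\[
a_\xi(1+1/\rho')^2(N+p_0-1-t_0)\le4(p_0+N/\rho'^2).
\]
Dividing by $p_0$ gives $a_\xi\le4\rho'/(1+\rho')^2+o(1)$, which contradicts
(\ref{axi}) for large $n$. Thus $T_n\le(1+\rho')p_0$.

(II) {\it The EBIC does not stop early.} Let $t<T_n$. If $\hat s_t$ is distant,
the next step increases $q$ by at least a constant multiple of $1/p_0$, and
$p_0\beta_{\min}^2=O(1)$. Suppose that $\hat s_t$ is close and misses $d$
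relevant features. Then $\|\hat\vbeta-\vbeta_0\|\ge\sqrt d\,\beta_{\min}$, and
concavity gives
\[
q(\vbeta_0)-q(\hat\vbeta)\le
\max_{j\in s_0}|\partial_jq(\hat\vbeta)|\,\sqrt d\,\|\hat\vbeta-\vbeta_0\| .
\]
By (\ref{miss}), $\max_{j\in s_0}|\partial_jq(\hat\vbeta)|\ge a\beta_{\min}/4$.
In both cases $l_n$ increases by at least a constant multiple of
$n\beta_{\min}^2$. The penalty increases by $O(p_0\ln p)$, which is of smaller
order. So the EBIC decreases strictly up to step $T_n$, and
$s^*\supset\hat s_{T_n}\supset s_0$. This proves part (1).

(III) {\it Steps after $T_n$.} We claim that, with probability tending to one,
\begin{equation}\label{over}
l_n(s)-l_n(\vbeta_0)\le|s\setminus s_0|\ln p+Cp_0\ln n
\qquad(s_0\subset s\in\mathcal M).
\end{equation}
Round the coordinates of $\hat\vbeta$ to multiples of $n^{-2}$. Each linear
predictor changes by $O(1/n)$. The score vanishes on $s$, so A4 shows that $l_n$
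falls by $O(1/n)$. For each $s$ there are $\exp\{O(p_0\ln n)\}$ possible rounded
points. At each fixed point, Markov's inequality for the likelihood ratio gives
$P\{l_n(\vbeta)-l_n(\vbeta_0)\ge x\}\le e^{-x}$. At most $p^d$ models containing
$s_0$ have $d$ irrelevant features, so a union bound proves (\ref{over}).

Put $N_0=T_n-p_0$ and $N^*=|s^*\setminus s_0|$. We have
$\mbox{EBIC}_\gamma(s^*)\le\mbox{EBIC}_\gamma(\hat s_{T_n})$ and
$l_n(\hat s_{T_n})\ge l_n(\vbeta_0)$. Since $\ln n=o(\ln p)$, each added feature
raises half the penalty by at least $\{\gamma_0-o(1)\}\ln p$. By (\ref{over}),
\[
\{\gamma_0-o(1)\}(N^*-N_0)\le N^*+o(p_0).
\]
Hence $N^*\le\gamma_0N_0/(\gamma_0-1)+o(p_0)$. Part (2) follows from part (1)
with a smaller $\epsilon$. Part (3) follows by taking $\gamma_0$ large, because
$\mbox{FDR}_n=N^*/(N^*+p_0)$ and $\rho(a)/\{1+\rho(a)\}=(1+\sqrt{1-a})/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
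Put $\theta=n^{-1/4}$ and $\nu=(\ln p/n)^{1/2}$. The restrictions on $b$ and
$\kappa$ give $2b<1/4$, $b+\kappa/2<1/4$ and $2b+\kappa/2<1/2$. Therefore
\begin{equation}\label{rates}
p_0^2\theta\to0,\qquad p_0\nu/\theta\to0,\qquad p_0^2\nu\to0 .
\end{equation}
By Hoeffding's inequality and a union bound, there are
$\boldsymbol\xi_1,\dots,\boldsymbol\xi_n\in\{-1,1\}^p$ whose empirical mixed
moments of orders two and four are all within $C\nu$ of those of independent
random signs. Take $L$, $\Sigma$ and $\vbeta^\circ$ from Section 3, and set
$\vx_i=L\boldsymbol\xi_i$ and $\vbeta_0=\theta\vbeta^\circ$.

By Lemma \ref{design}(1), the $x_{ij}$ are bounded. For any fixed $k$ and
$\vu\in\mathcal U$, we have $\|L^\tau\vu\|_1\le C\sqrt{p_0}\|\vu\|$, and hence
\[
\langle u_i^2\rangle=\vu^\tau\Sigma\vu+O(p_0\nu)\|\vu\|^2,\qquad
\langle u_i^4\rangle\le C(1+p_0^2\nu)\|\vu\|^4 .
\]
Both $\|\vbeta_0\|_1$ and $\max_i|\eta_i|$ are $O(p_0\theta)=o(1)$, so
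$\omega(\eta_i)=\omega(0)+O(p_0\theta)$. It follows that A1--A5 hold for large
$n$ after standardization. The standardizing factors are bounded above and away
from zero and do not change $q(s)$, so we keep the original scale.

Take $k$ with $kp_0>m_1$. For $\vu\in\mathcal U$ with
$\|\vu\|=O(\sqrt{p_0}\,\theta)$, both $\|\vu\|_1$ and $\max_i|u_i|$ are
$O(p_0\theta)$. Since $w$ is Lipschitz near zero, Taylor's formula and
(\ref{hoeff}) give, uniformly over these $\vu$,
\begin{equation}\label{approx}
q(\vbeta_0+\vu)-q(\vbeta_0)=-\tfrac12\omega(0)\,\vu^\tau\Sigma\vu
+O_p(p_0\theta\nu+p_0^2\theta^2\nu+p_0^2\theta^3).
\end{equation}
By (\ref{rates}), the remainder is $o_p(\theta^2)$.

In particular, $q(s)\ge q(0)\ge q(\vbeta_0)-Cp_0\theta^2$ for all
$s\in\mathcal M$, with probability tending to one. All these models are then
close, and (\ref{quad}) gives $\|\hat\vbeta-\vbeta_0\|=O(\sqrt{p_0}\,\theta)$.
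The maximizer over $\R^s$ of the quadratic in (\ref{approx}) satisfies the same
bound, because the eigenvalues of $\Sigma$ are bounded above and away from zero.
Consequently, uniformly in $s\in\mathcal M$,
\[
q(s)=q(\vbeta_0)+\omega(0)\,\theta^2\Bigl\{\max_{\R^s}Q+o_p(1)\Bigr\}.
\]
The margin in Lemma \ref{design}(2) is a positive constant. So, with probability
tending to one, $\hat s_t=\{1,\dots,t\}$ for all $t\le m_1$. These models miss at
least $H_0m\ge cp_0$ relevant features, and $m_1>(1+\rho_1)p_0$. This proves the
main assertion and part (1). For part (2), Theorem \ref{upper}(1) gives
$s^*\supset s_0$. Then $|s^*|>(1+\rho_1)p_0$, and
$\mbox{FDR}_n=1-p_0/|s^*|>\rho_1/(1+\rho_1)$.
\end{proof}

\section*{References}
\begin{description}\small
\item[] Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via
adaptively regularized hard thresholding. {\it J. Mach. Learn. Res.} {\bf 22}.
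\item[] Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for
model selection with large model spaces. {\it Biometrika} {\bf 95}, 759--771.
\item[] Chen, J. and Chen, Z. (2012). Extended BIC for small-$n$-large-$P$ sparse
GLM. {\it Statist. Sinica} {\bf 22}, 555--574.
\item[] Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and
consistent model selection for high-dimensional sparse linear models.
{\it Statist. Sinica} {\bf 21}, 1473--1513.
\item[] Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model
selection consistency for high-dimensional generalized linear models.
arXiv:2408.04359.
\item[] Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse
generalized linear models. arXiv:2605.27137.
\item[] Luo, S. and Chen, Z. (2011). Selection consistency of EBIC for GLIM with
non-canonical links and diverging number of parameters. arXiv:1112.2815.
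\item[] Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical
risk for nonconvex losses. {\it Ann. Statist.} {\bf 46}, 2747--2774.
\item[] Mo, Q. and Shen, Y. (2012). A remark on the restricted isometry property
in orthogonal matching pursuit. {\it IEEE Trans. Inform. Theory} {\bf 58},
3654--3656.
\item[] Natarajan, B. K. (1995). Sparse approximate solutions to linear systems.
{\it SIAM J. Comput.} {\bf 24}, 227--234.
\item[] Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for
sparsity in optimization problems with sparsity constraints.
{\it SIAM J. Optim.} {\bf 20}, 2807--2832.
\item[] Somani, R., Gupta, C., Jain, P. and Netrapalli, P. (2018). Support
recovery for orthogonal matching pursuit: upper and lower bounds.
{\it Adv. Neural Inf. Process. Syst.} {\bf 31}.
\item[] Wang, H. (2009). Forward regression for ultra-high dimensional variable
screening. {\it J. Amer. Statist. Assoc.} {\bf 104}, 1512--1524.
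\item[] Wang, J. and Shim, B. (2016). Exact recovery of sparse signals using
orthogonal matching pursuit: how many iterations do we need?
{\it IEEE Trans. Signal Process.} {\bf 64}, 4194--4202.
\item[] Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under
RIP. {\it IEEE Trans. Inform. Theory} {\bf 57}, 6215--6221.
\item[] Zheng, Q., Hong, H. G. and Li, Y. (2020). Building generalized linear
models with ultrahigh dimensional features: a sequentially conditional approach.
{\it Biometrics} {\bf 76}, 47--60.
\end{description}

\end{document}
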